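# PUBLIC COVERAGE REMOVES δ: AN OPTIMAL CONVERSION FROM APPROXIMATE TO PURE DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a public sample lets pure differential privacy reproduce any approximately private algorithm. Let $M$ be $(1,\delta)$-differentially private on $n$ records, with arbitrary domain and range and with $\delta\ll1/n$. Suppose the private distribution has density at most $\kappa$ with respect to an unknown public distribution. We construct an $\varepsilon$-differentially private algorithm that reproduces the output distribution of $M$, up to a small constant in total variation, from $O(n\log(\kappa n)/\varepsilon)$ private records and $\widetilde O(\kappa n)$ public records. The private sample size is optimal up to a constant factor, and the public sample size up to a polylogarithmic factor. On a finite domain $\mathcal Z$, no public data are needed. Thus, at constant $\varepsilon$, pure and approximate privacy have the same sample complexity for *every statistical task*, up to a factor $O(\log(n|\mathcal Z|))$. The main tool is an exchange theorem. For a typical output of an approximately private algorithm, every group of input records can be replaced by public records at almost no cost in likelihood. We prove it with a Plünnecke-type inequality for shadows of set systems. The conversion is information-theoretic and is not computationally efficient.

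## 1 INTRODUCTION

Private adaptation usually starts from a publicly prepared model and continues with differentially private stochastic gradient descent (DP-SGD) (Abadi et al., 2016). The resulting guarantee is *approximate*: it has an additive failure parameter $\delta$. *Pure* differential privacy (Dwork et al., 2006) has no such parameter, but it can be much more expensive. It requires order $d$ rather than roughly $\sqrt d$ records for basic $d$-dimensional problems (Bassily et al., 2014). On infinite domains it rules out some tasks that approximate privacy solves easily (Beimel et al., 2013).

Anonymous (2027) propose *privacy preconditioning*, in which the public stage is designed around the needs of the private stage. One of their guarantees assumes that public examples *cover* the private ones, and concludes that gradient clipping causes no distortion. That result concerns one optimizer for one linear model. We ask what coverage can do for all private algorithms at once: *if public data cover the private data, can approximate privacy do anything that pure privacy cannot?*

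We formulate coverage as a bound on a density ratio, which makes sense for any model. At constant $\varepsilon$, the answer is then no, apart from one logarithmic factor in the number of private records.

The obstacle is group privacy. An output can be released with $\delta=0$ only if it remains plausible when *any* group of private records is changed. Approximate privacy protects a fixed group of size $r$ with failure parameter about $e^r\delta$, which says nothing once $r>\log(1/\delta)$. We need a guarantee for all $2^n$ groups simultaneously, including groups chosen after seeing the output. We prove that this guarantee holds when the replacement records may be selected from a nearly linear number of fresh draws. A covering public sample contains such draws, and our mechanism does not have to identify them.

**Contributions.** Our main result converts any approximately private algorithm into a purely private one, using a finite public sample and no assumption on the domain, range, or task (Theorem 3). The conversion preserves the output distribution, so it applies to prediction, estimation, testing, and sampling. On finite domains it needs no public data and has a guarantee for every dataset (Theorem 1).

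The exchange theorem (Theorem 2) provides the simultaneous form of group privacy described above. Matching lower bounds show that the logarithmic overhead, the nearly linear public sample, and the condition $\delta\ll1/n$ are all necessary (Theorem 4). The statements appear in Section 5, and complete proofs follow the references.

## 2 Related Work

**Pure and approximate privacy.** In the non-interactive local model, approximate privacy can be converted to pure privacy (Bun et al., 2018). In the central model, the standard conversion mixes the output with a uniform distribution, and Lin et al. (2025) develop this approach for continuous outputs. These conversions need $\delta$ to be exponentially small in the length or dimension of the output. Ours needs only $\delta\ll1/n$ and does not depend on the output space.

For general statistical tasks, Bun et al. (2023) relate approximate privacy to replicability. Their reduction squares the sample size, and they show that this loss is unavoidable. A conversion through replicability therefore cannot be nearly linear. Fitzsimons (2026) obtains the conjectured pure rate for query release by repairing the transcript distribution of a specific mechanism, and Zou (2026) gives an efficient algorithm for that problem. These results are specific to query release. We know of no earlier nearly linear conversion for arbitrary tasks, even on finite domains.

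**Public data and coverage.** Public samples enable pure private learning of VC classes (Alon et al., 2019), Gaussians (Bie et al., 2022), and distribution classes with compression schemes (Ben-David et al., 2023). Density-ratio coverage is used by Haghtalab et al. (2020) and Block et al. (2024). A common method builds a finite list of candidates and privately selects among them. It requires a way to score candidates and does not preserve an output distribution. Our conversion uses no score.

**Techniques.** Our mechanism normalizes an envelope of exponentially weighted likelihoods. This device appears in the extension theorem of Borgs et al. (2018) and in Fitzsimons (2026). The work lies in choosing the likelihoods so that the envelope loses little mass. Our shadow inequality adapts the proof of Plünnecke's inequality by Petridis (2012). Shrinking an uncovered set over several rounds of fresh samples follows Alweiss et al. (2021) and Frankston et al. (2021). Rogers et al. (2016) give an earlier result in which independence of the records extends approximate privacy beyond its worst-case group guarantee.

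## 3 Problem Setup and Preliminaries

**Mechanisms and tasks.** Records and outputs lie in standard Borel spaces $\mathcal Z$ and $\mathcal O$. A mechanism $M$ assigns a probability measure $M(s)$ on $\mathcal O$ to each $s\in\mathcal Z^n$. It is $(\varepsilon_0,\delta)$-differentially private (DP) if

$$M(s)(E)\le a\,M(s')(E)+\delta,\qquad a:=e^{\varepsilon_0},\tag{1}$$

for every event $E$ and all $s,s'$ differing in one position. We write $\varepsilon$-DP for $(\varepsilon,0)$-DP. Throughout, $n\ge2$, and $\beta\in(0,1/2]$ is an accuracy parameter.

Let $M(P^n)$ denote the output law on $n$ independent draws from $P$. Randomly permuting the input preserves both (1) and $M(P^n)$, so we may take $M$ to be symmetric whenever only $M(P^n)$ matters.

A *statistical task* specifies a set of acceptable outputs for each $P$ in some family. An algorithm whose output law is within $\gamma$ of $M(P^n)$ in total variation (TV) solves every task that $M$ solves, with success probability smaller by at most $\gamma$.

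**Public data and coverage.** The public data are a list $W=(w_1,\dots,w_m)$. An algorithm $\mathcal A_W(D)$ is $\varepsilon$-DP if it is $\varepsilon$-DP in $D$ for every fixed $W$. A distribution $\mu$ *covers $P$ with ratio $\kappa$* if

$$P(E)\le\kappa\,\mu(E)\quad\text{for every measurable }E\subseteq\mathcal Z.\tag{2}$$

Neither $P$ nor $\mu$ is known to the algorithm. Coverage enters only the accuracy analysis.

**Operations on measures.** The mass of a finite measure $F$ is $|F|$. For finitely many finite measures, $\bigwedge$ and $\bigvee$ denote the measures whose densities are the pointwise minimum and maximum. These do not depend on the dominating measure. Because $\mathcal O$ is standard Borel, all densities below can be chosen jointly measurable in the data and the output.

## 4 Methodology

### 4.1 Substituting public records for private ones

For $s\in\mathcal Z^n$, $J\subseteq[n]$, and $w\in W^J$, let $s[J\leftarrow w]$ be $s$ with the positions in $J$ overwritten by $w$. Define

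$$R(s,W)=\bigwedge_{J\subseteq[n]}\ \bigvee_{w\in W^J}M(s[J\leftarrow w]),\qquad \Delta(s,W)=1-|R(s,W)|.\tag{3}$$

The term $J=\emptyset$ gives $R(s,W)\le M(s)$. Thus $R(s,W)$ is the part of the output law that survives when an adversary removes any group of records and we substitute the best public records. Both choices may depend on the output.

We call $\Delta$ the *exchange defect*. It does not increase when $W$ is enlarged, and it is zero if every entry of $s$ occurs in $W$.

### 4.2 The purely private mechanism

Arrange $N=nB$ private records in $n$ blocks, $D=(x_{j,c})_{j\in[n],\,c\in[B]}$. A vector $b\in[B]^n$ selects the input $s_b=(x_{1,b_1},\dots,x_{n,b_n})$. Our target is

$$\overline M(D)=B^{-n}\sum_{b\in[B]^n}M(s_b),\tag{4}$$

the law of $M$ run on one random record per block. If $D\sim P^N$, its expectation is $M(P^n)$. Write $\mathbf 1_x$ for the point mass at $x$.

> **Algorithm 1** Purification with a public list
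>
> **Require:** Mechanism $M$, public list $W$, private data $D$, parameters $\varepsilon,\beta$
>
> 1. Set $\omega=\beta/(nm)$.
> 2. For each $I\subseteq[n]\times[B]$, form
> $$\nu_j^I=\frac1B\sum_{c:\,(j,c)\notin I}\mathbf 1_{x_{j,c}}+\omega\sum_{l=1}^m\mathbf 1_{w_l},\qquad H_D^I=\int M(s)\,(\nu_1^I\otimes\dots\otimes\nu_n^I)(ds).$$
> 3. Set $F_D=\bigwedge_I e^{\varepsilon|I|/2}H_D^I$.
> 4. **Return** a draw from $\mathcal A_W(D)=F_D/|F_D|$.

The measure $H_D^I$ describes what can be produced without the private records in $I$. Step 3 retains an output only to the extent that no group of records is indispensable to it. The normalization is defined because every $H_D^I$ dominates $H_D^{[n]\times[B]}$, which has mass $(\omega m)^n>0$.

## 5 Theoretical Analysis

We first bound the error of Algorithm 1 by the exchange defect. We then bound the defect under coverage and show that the resulting sample sizes are essentially optimal.

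### 5.1 Exact coverage and finite domains

**Proposition 1** (Privacy and accuracy). *Algorithm 1 is $\varepsilon$-DP for every $M$ and $W$. If $M$ satisfies (1) and $B\ge 8a\ln(nm/\beta)/\varepsilon$, then every dataset $D$ satisfies*

$$\mathrm{TV}\big(\mathcal A_W(D),\overline M(D)\big)\le\beta+4n\delta+2B^{-n}\sum_b\Delta(s_b,W).\tag{5}$$

Appendix A gives the proof. On a finite domain we can let $W$ list all of $\mathcal Z$. Every defect then vanishes, which gives the following theorem.

**Theorem 1** (Finite domains). *Let $\mathcal Z$ be finite and let $M$ be $(\varepsilon_0,\delta)$-DP on $n$ records. For every $\varepsilon>0$, there is an $\varepsilon$-DP algorithm $\mathcal A$ that uses no public data and*

$$N=n\left\lceil\frac{8e^{\varepsilon_0}}{\varepsilon}\ln\frac{n|\mathcal Z|}{\beta}\right\rceil$$

*private records, such that $\mathrm{TV}(\mathcal A(D),\overline M(D))\le\beta+4n\delta$ for every $D$. In particular, $\mathrm{TV}(\mathcal A(P^N),M(P^n))\le\beta+4n\delta$ for every $P$.*

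For $d$-bit records and constant privacy parameters, allowing $\delta\ll 1/n$ therefore saves at most a factor $O(d+\log n)$ in sample size, whatever the task.

### 5.2 Coverage by a public sample

On a continuous domain, the public list typically contains none of the private records. The next theorem shows that it does not have to.

**Theorem 2** (Exchange theorem). *There is an integer*

$$m_0=O\!\left(\frac{an}{\beta}\log^4\frac{an}{\beta}\right)$$

*with the following property. Let $M$ be symmetric and satisfy (1), and let $P$ be any distribution. For independent $S\sim P^n$ and $W\sim P^{m_0}$,*

$$\mathbb E\,\Delta(S,W)\le\beta+n\delta.\tag{6}$$

The minimum in (3) ranges over all $2^n$ groups, yet (6) has no factor that is exponential in the group size. Combining it with Proposition 1 gives our main result. Appendix B proves both theorems.

**Theorem 3** (Public coverage removes $\delta$). *Let $M$ be $(\varepsilon_0,\delta)$-DP on $n$ records, and let $\kappa\ge1$ and $\varepsilon\in(0,1]$. There is an $\varepsilon$-DP algorithm using*

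$$N=O\!\left(\frac{an}{\varepsilon}\log\frac{a\kappa n}{\beta}\right)\ \text{private records and}\quad m=O\!\left(\frac{a\kappa n}{\beta}\log^4\frac{an}{\beta}\right)\ \text{public records}$$

*such that, whenever $\mu$ covers $P$ with ratio $\kappa$,*

$$\mathbb E_{W\sim\mu^m}\,\mathrm{TV}\big(\mathcal A_W(P^N),M(P^n)\big)\le5\beta+6n\delta.\tag{7}$$

*The implied constants are absolute. Privacy holds for all public and private datasets.*

The expectation over $W$ is outside the total variation distance. One public list can therefore be fixed in advance and reused for many covered private tasks, with (7) holding for each.

### 5.3 Optimality

Say that $\mathcal A$ *reproduces* $M$ on $(P,\mu)$ if its output law, for $D\sim P^N$ and $W\sim\mu^m$, is within $1/4$ of $M(P^n)$ in total variation.

**Theorem 4** (Lower bounds). *There are absolute constants $c,C>0$ such that the following holds. Let $\kappa\ge2$, $\varepsilon>0$, and $\varepsilon_0\in(0,1]$, with $\varepsilon_0n^{1/3}\ge C$. Put $\delta_0=\exp(-\varepsilon_0n^{1/3}/16)$.*

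1. *There are an $(\varepsilon_0,\delta_0)$-DP mechanism and a family of distributions, all covered with ratio $\kappa$ by one known $\mu$, such that every $\varepsilon$-DP algorithm reproducing the mechanism on this family has $N\ge cn\ln(\kappa n)/\varepsilon$.*
2. *For every $N$, there are an $(\varepsilon_0,\delta_0)$-DP mechanism and a family of pairs satisfying (2) such that every $\varepsilon$-DP algorithm reproducing the mechanism on this family has $m\ge c\kappa n$.*
3. *For all $N,m$ and $0<\delta\le1/n$, there is a $(0,\delta)$-DP mechanism for which every $\varepsilon$-DP algorithm has total variation error at least $n\delta/4$ on some pair satisfying (2).*

Part 1 matches the private sample size in Theorem 3. It also matches Theorem 1 whenever $|\mathcal Z|\ge n^2$. Taking $\varepsilon_0=\varepsilon$ shows that the factor $1/\varepsilon$ is needed even when the original mechanism already has the target multiplicative parameter. Part 2 matches the public sample size up to $O(\log^4n)$ at constant $\beta$. Part 3 shows that coverage cannot replace the privacy assumption on $M$. Appendix C gives the proofs.

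## 6 Consequences for Private Adaptation

**Unlabeled public features suffice.** Let records be pairs $(x,y)$. Suppose a public feature distribution covers the private feature distribution with ratio $\kappa_x$. Suppose also that a known label distribution $\pi$ covers every conditional law of $y$ given $x$ with ratio $\kappa_y$. Attaching independent labels from $\pi$ to the public features gives (2) with $\kappa=\kappa_x\kappa_y$.

For a finite label set $\mathcal Y$, uniform labels always give $\kappa_y=|\mathcal Y|$. For labels in $[-Y,Y]$ with conditional density at most $f_{\max}$, they give $\kappa_y=2Yf_{\max}$. In a multi-task setting, one record from each of $m$ independent public tasks forms an independent sample from the task-averaged distribution.

**Risk bounds carry over.** If the risk lies in $[0,R_{\max}]$, the conversion increases its expectation by at most $R_{\max}(5\beta+6n\delta)$. The mechanism $M$ may include a representation trained on separate public data. The statement therefore applies to the projected DP-SGD guarantees of Anonymous (2027), provided almost every task satisfies (2). It applies equally to end-to-end private training of a nonlinear model.

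## 7 Discussion and Limitations

The results concern sample complexity. As written, Algorithm 1 needs the output densities of $M$ and minimizes over $2^N$ sets. We do not know whether a polynomial-time conversion exists. The theorems treat a single release, and they do not address interaction with an adaptive analyst.

The conversion reproduces $M$ on a subsample. This is the right target for statistical tasks, but it need not preserve accuracy for a function of the full dataset that is unstable under subsampling. Condition (2) also differs from the convex-hull condition of Anonymous (2027), and $\kappa$ can be large under substantial distribution shift. By Theorem 4, a general conversion must then use a proportionally larger public sample. Whether the factor $\log^4n$ can be removed remains open.

## 8 Conclusion

With public coverage, pure privacy can reproduce any approximately private algorithm with $\delta\ll1/n$. The worst-case factor in private sample size is $\Theta(\log(\kappa n)/\varepsilon)$, and a nearly linear public sample suffices. Public preparation can thus strengthen the privacy guarantee of a later stage as well as improve its accuracy.

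## A Privacy and Accuracy of the Mechanism

This appendix proves Proposition 1.

### A.1 Privacy

Let $D,D'$ differ only at position $i\in[n]\times[B]$. For every $I$,

$$H_D^{I\cup\{i\}}=H_{D'}^{I\cup\{i\}}\le H_{D'}^I.$$

Hence $F_D\le e^{\varepsilon/2}e^{\varepsilon|I|/2}H_{D'}^I$. Minimizing over $I$ gives $F_D\le e^{\varepsilon/2}F_{D'}$. Exchanging the datasets gives $|F_D|\ge e^{-\varepsilon/2}|F_{D'}|$. Therefore $\mathcal A_W(D)\le e^\varepsilon\mathcal A_W(D')$. □

### A.2 Accuracy

Fix $D$ and $W$. Take densities with respect to one measure dominating $M(s)$ for the finitely many inputs $s$ built from their entries. We use $H_D^I$ and $F_D$ also for their densities. Let $f_b$ and $\rho_b\le f_b$ be the densities of $M(s_b)$ and $R(s_b,W)$. For a position $i=(j,c)$, put

$$h=B^{-n}\sum_bf_b,\qquad h_i=B^{-n}\sum_{b:\,b_j=c}f_b.$$

Thus $h$ is the density of $\overline M(D)$, and $h_i/h$ is the posterior probability that position $i$ was selected.

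**Removing large posterior probabilities.** Apply (1) to $s_b$ and to the input obtained by reselecting block $j$ uniformly. Averaging over $b$ with $b_j=c$ gives

$$B\int_Eh_i\le a\int_Eh+\delta\quad\text{for every event }E.$$

For $E_i=\{Bh_i>2ah\}$, the first term on the right is at most half the left side. Hence $\int_{E_i}h_i\le2\delta/B$.

Let $g_b$ equal $\rho_b$ outside $\bigcup_jE_{(j,b_j)}$ and zero on this union. Define $g$ and $g_i$ from the $g_b$ as $h$ and $h_i$ were defined from the $f_b$. Then $g\le h$. Also, $g_i$ vanishes on $E_i$ and is at most $h_i$ elsewhere. Summing the discarded mass over the $nB$ positions, we obtain

$$g_i\le\frac{2a}{B}h,\qquad\int(h-g)\le\gamma:=2n\delta+B^{-n}\sum_b\Delta(s_b,W).\tag{8}$$

**Bounding every term of the envelope.** Fix $I$ and set $J(b)=\{j:(j,b_j)\in I\}$. Let $\nu_{j,c}=\mathbf 1_{x_{j,c}}$ if $(j,c)\notin I$, and $\nu_{j,c}=\omega\sum_l\mathbf 1_{w_l}$ otherwise. Since $I$ has at most $B$ positions in each block, $\nu_j^I\ge B^{-1}\sum_c\nu_{j,c}$. Expanding the product measure and using (3) gives

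$$H_D^I\ \ge\ B^{-n}\sum_b\omega^{|J(b)|}\rho_b\ \ge\ B^{-n}\sum_b\omega^{|J(b)|}g_b.\tag{9}$$

Consider an output at which $g\ge h/2$ and $g>0$. Under the probability weights $g_b/(B^ng)$, the mean of $|J(b)|$ is

$$\sum_{i\in I}\frac{g_i}{g}\le\frac{4a|I|}{B}.$$

The function $t\mapsto\omega^t$ is convex and decreasing. Jensen's inequality and the assumption on $B$ therefore give

$$H_D^I\ge g\,\omega^{4a|I|/B}\ge g\,e^{-\varepsilon|I|/2}.$$

This holds for all $I$, so $F_D\ge g$ on $G=\{g\ge h/2\}$.

**Normalization.** Outside $G$ we have $g<h-g$. By (8), $\int_Gg\ge1-2\gamma$. Moreover,

$$|F_D|\le|H_D^\emptyset|=(1+\omega m)^n\le e^\beta.$$

On $G$, both $F_D/|F_D|$ and $h$ are at least $e^{-\beta}g$. Their total variation distance is consequently at most $1-e^{-\beta}(1-2\gamma)\le\beta+2\gamma$, which is (5). □

## B Shadows and the Exchange Theorem

For a family $\mathcal F$ of $n$-element sets, let $\partial^r\mathcal F$ be the family of $(n-r)$-element subsets of its members. Its *shadow* is $\partial\mathcal F=\partial^1\mathcal F$. Privacy will imply that likelihood level sets have small shadows on average. We first show that a small shadow permits exchanges of every size.

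### B.1 Iterated shadows and rigid sets

**Lemma 1** (Plünnecke inequality for shadows). *Let $\mathcal X$ be a nonempty family of $n$-subsets of a finite set, and put $K=|\partial\mathcal X|/|\mathcal X|$. Suppose $|\partial\mathcal Y|\ge K|\mathcal Y|$ for every $\mathcal Y\subseteq\mathcal X$. Then $|\partial^r\mathcal X|\le K^r|\mathcal X|$ for $0\le r\le n$.*

*Proof.* We adapt the argument of Petridis (2012). For a family $\mathcal Y$ and a set $C$, write

$$\mathcal Y/C=\{A\setminus C:A\in\mathcal Y,\ C\subseteq A\}.$$

Deletions commute, so $(\partial\mathcal Y)/C=\partial(\mathcal Y/C)$. Fix $r<n$ and enumerate the $r$-subsets of the ground set as $C_1,C_2,\dots$. Then

$$\partial^r\mathcal X=\bigcup_i\mathcal X/C_i,\qquad\partial^{r+1}\mathcal X=\bigcup_i(\partial\mathcal X)/C_i.$$

Let $\mathcal X_i$ consist of those $A\in\mathcal X$ with $C_i\subseteq A$ and $A\setminus C_i\notin\bigcup_{j<i}\mathcal X/C_j$. Each member of $\partial^r\mathcal X$ is counted at its first appearance, so $\sum_i|\mathcal X_i|=|\partial^r\mathcal X|$.

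Put $\mathcal Y_i=\mathcal X\setminus\mathcal X_i$. By definition, $\mathcal Y_i/C_i\subseteq\bigcup_{j<i}\mathcal X/C_j$. Taking shadows gives

$$(\partial\mathcal Y_i)/C_i\subseteq\bigcup_{j<i}(\partial\mathcal X)/C_j.$$

Thus every member of $\partial^{r+1}\mathcal X$ that first appears at index $i$ comes from $\partial\mathcal X\setminus\partial\mathcal Y_i$. The number of such members is at most

$$|\partial\mathcal X|-|\partial\mathcal Y_i|\le K|\mathcal X|-K|\mathcal Y_i|=K|\mathcal X_i|.$$

Summing over $i$ gives $|\partial^{r+1}\mathcal X|\le K|\partial^r\mathcal X|$. □

Fix an integer $k\ge1$ and a real number $\ell\ge\max\{1,\log_2k\}$. Let $\mathcal G$ be a family of $n$-subsets of a set of size $n+k$. Call $A\in\mathcal G$ *rigid* if there is a nonempty $J\subseteq A$ such that

$$|J\setminus A'|\le|J|/\ell\quad\text{for every }A'\in\mathcal G\text{ containing }A\setminus J.\tag{10}$$

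**Lemma 2** (Few sets are rigid). *At most $8|\partial\mathcal G|$ members of $\mathcal G$ are rigid.*

*Proof.* Let $\mathcal R$ be the family of rigid members, and assume it is nonempty. Choose a nonempty $\mathcal X\subseteq\mathcal R$ minimizing $K=|\partial\mathcal X|/|\mathcal X|$. Lemma 1 applies to $\mathcal X$.

For each $A\in\mathcal X$, fix a set $J$ satisfying (10), and map $A$ to $T=A\setminus J$. If $|J|=r$, then $T\in\partial^r\mathcal X$. Every member of $\mathcal G$ containing $T$ is obtained from $A$ by deleting $i\le r/\ell$ elements of $J$ and adding $i$ of the $k$ elements outside $A$. The number of sets mapped to $T$ is therefore at most

$$\sum_{0\le i\le r/\ell}\binom ri k^i\le2^rk^{r/\ell}\le4^r.$$

It follows that

$$|\mathcal X|\le\sum_{r=1}^n4^r|\partial^r\mathcal X|\le|\mathcal X|\sum_{r=1}^n(4K)^r.$$

This forces $K>1/8$. By the minimality of $K$, we have $|\partial\mathcal G|\ge|\partial\mathcal R|\ge K|\mathcal R|\ge|\mathcal R|/8$. □

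### B.2 Replacing a whole group

Let $\mathcal F$ be a family of $n$-subsets of a finite set $\Lambda$. Call $A\in\mathcal F$ *exchangeable* if, for every $J\subseteq A$, some $A'\in\mathcal F$ satisfies $A'\cap A=A\setminus J$.

**Lemma 3** (A small shadow gives exchangeability). *Let $k,\ell$ be as above, let $L>\ell\ln n$ be an integer, and let $|\Lambda|=n+kL$. For a uniformly random $n$-subset $S$ of $\Lambda$,*

$$\Pr[S\in\mathcal F\text{ and }S\text{ is not exchangeable}]\le\frac{8nL}{k+1}\cdot\frac{|\partial\mathcal F|}{\binom{|\Lambda|}{n-1}}.\tag{11}$$

*Proof.* Partition $\Lambda\setminus S$ uniformly into sets $W_1,\dots,W_L$ of size $k$. Put $\mathcal G_0=\mathcal F$. For $t\ge1$, let $\mathcal G_t$ consist of those $A\in\mathcal G_{t-1}$ such that, for every nonempty $J\subseteq A$, some $A'\in\mathcal G_{t-1}$ satisfies

$$A\setminus J\subseteq A'\subseteq A\cup W_t,\qquad|J\setminus A'|>|J|/\ell.\tag{12}$$

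The family $\mathcal G_t$ depends only on $\mathcal F$ and $W_1,\dots,W_t$.

We first show that $S\in\mathcal G_L$ implies that $S$ is exchangeable. Fix $J\subseteq S$ and set $A_L=S$. Given $A_t\in\mathcal G_t$ containing $S\setminus J$, put $J_t=A_t\cap J$. If $J_t$ is empty, take $A_{t-1}=A_t$. Otherwise obtain $A_{t-1}\in\mathcal G_{t-1}$ by applying (12) to $(A_t,J_t)$.

In both cases $A_{t-1}\supseteq S\setminus J$. Since $W_t$ is disjoint from $J$, no element of $J$ is reintroduced. Hence $|J_{t-1}|\le(1-1/\ell)|J_t|$, and $|J_0|\le ne^{-L/\ell}<1$. Thus $A_0\in\mathcal F$ and $A_0\cap S=S\setminus J$.

It remains to bound $\Pr[S\in\mathcal G_{t-1}\setminus\mathcal G_t]$. Condition on $W_1,\dots,W_{t-1}$ and on the union $V=S\cup W_t$. The family $\mathcal G=\{A\in\mathcal G_{t-1}:A\subseteq V\}$ is then fixed, while $S$ is a uniform $n$-subset of $V$. The event in question says exactly that $S$ is a rigid member of $\mathcal G$. By Lemma 2, its conditional probability is at most

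$$\frac{8|\partial\mathcal G|}{\binom{n+k}{n}}\le\frac{8n}{k+1}\cdot\frac{|\{T\in\partial\mathcal F:T\subseteq V\}|}{\binom{n+k}{n-1}}.$$

The set $V$ is a uniform $(n+k)$-subset of $\Lambda$, so the last fraction has expectation $|\partial\mathcal F|/\binom{|\Lambda|}{n-1}$. Summing over $t$ proves (11). □

### B.3 Proof of Theorem 2

**Parameters.** Set

$$y=\frac{8an}{\beta},\qquad\ell=3\log_2y,\qquad L=\lceil\ell\ln n\rceil+1,\qquad k=\lceil yL\rceil,\qquad m_0=kL.$$

Since $y\ge32$ and $n\le y$, we have $L\le3\log_2y\,\ln y+2\le y^2-1$. Thus $k\le y^3=2^\ell$, and Lemma 3 applies. Also $8anL/(k+1)\le\beta$, and $m_0=O(y\log^4y)$ has the stated order.

**Trimming the mechanism.** Fix any record $z_0$ and define

$$M_0(s)=M(s)\wedge\bigwedge_{j=1}^n a\,M(s[\{j\}\leftarrow z_0]).$$

By (1), the positive part of $M(s)-aM(s[\{j\}\leftarrow z_0])$ has mass at most $\delta$. Hence $|M_0(s)|\ge1-n\delta$. The kernel $M_0$ is symmetric because $M$ is.

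**Passing to set systems.** Draw independent records from $P$, indexed by a set $\Lambda$ of size $n+m_0$. Independently choose a uniform $n$-subset $S\subseteq\Lambda$, and let $W=\Lambda\setminus S$. The records indexed by $S$ and $W$ have the joint law in the theorem. Condition on all record values, and identify an index set with its records.

For an $n$-subset $A$, let $f_A$ be the density of $M_0(A)$. For an $(n-1)$-subset $T$, let $\bar f_T$ be the density of $aM(T,z_0)$. Use one dominating measure for these finitely many measures. By the definition of $M_0$, we can choose the densities so that

$$f_A\le\bar f_T\quad\text{whenever }T\subset A,\qquad\int\bar f_T=a.\tag{13}$$

Define

$$\rho_A=\min_{J\subseteq A}\ \max_{A':\,A'\cap A=A\setminus J}f_{A'},$$

where $A'$ ranges over the $n$-subsets of $\Lambda$. Then $\rho_A\le f_A$. Since $M_0\le M$ and $M$ is symmetric, the measure with density $\rho_S$ is dominated by $R(S,W)$. Therefore

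$$\Delta(S,W)\le n\delta+\int(f_S-\rho_S).\tag{14}$$

For an output $o$ and a level $u>0$, let $\mathcal F_{o,u}=\{A:f_A(o)\ge u\}$. A set $A$ is a non-exchangeable member of this family exactly when $\rho_A(o)<u\le f_A(o)$. By (13), the shadow of the family is contained in $\{T:\bar f_T(o)\ge u\}$. Apply Lemma 3 and integrate over $u$ to obtain

$$\mathbb E_S[f_S(o)-\rho_S(o)]\le\frac{8nL}{k+1}\binom{|\Lambda|}{n-1}^{-1}\sum_T\bar f_T(o).$$

Integrating over $o$ and using (13) bounds the expected integral in (14) by $8anL/(k+1)\le\beta$. Averaging over the record values proves (6). □

### B.4 Proof of Theorem 3

Symmetrize $M$ and run Algorithm 1 with

$$m=\lceil2\kappa m_0\rceil,\qquad B=\lceil8a\ln(nm/\beta)/\varepsilon\rceil.$$

These choices give the stated sample sizes, and Proposition 1 gives privacy.

For the analysis only, mark each public record $w$ independently with probability $\kappa^{-1}(dP/d\mu)(w)$. The number of marked records is binomial with mean $m/\kappa\ge2m_0$. By the Chernoff bound, it is below $m_0$ with probability at most $e^{-m_0/4}\le\beta$.

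Conditional on which positions are marked, the marked records are independent draws from $P$. The defect is at most one and does not increase when records are added. Theorem 2 therefore gives

$$\mathbb E_{S\sim P^n,\,W\sim\mu^m}\,\Delta(S,W)\le2\beta+n\delta.$$

For $D\sim P^N$, every $s_b$ has law $P^n$ and is independent of $W$. Taking expectations in (5) yields

$$\mathbb E_{D,W}\,\mathrm{TV}\big(\mathcal A_W(D),\overline M(D)\big)\le5\beta+6n\delta.$$

Finally, $\mathbb E_D\overline M(D)=M(P^n)$, so convexity of total variation gives (7). □

## C Lower Bounds

This appendix proves Theorem 4. The first two parts combine propose-test-release (Dwork & Lei, 2009) with a packing argument (Hardt & Talwar, 2010).

### C.1 An approximately private polynomial decoder

Let $p\in\{n^{-2/3},1\}$, and put $t=np$ and $r=\lfloor t/8\rfloor$. Let $q\ge t^2/2$ be prime, and take $\mathcal Z=\mathbb F_q^2\cup\{\perp\}$. For a polynomial $g$ of degree less than $r$, let $P_g$ output $\perp$ with probability $1-p$ and otherwise a uniform point on the graph of $g$.

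Score each such polynomial by the number of distinct input records on its graph. Let $\Gamma$ be the difference between the two highest scores, with ties broken in a fixed order. The mechanism $M$ releases the highest-scoring polynomial if $\Gamma+\mathrm{Lap}(2/\varepsilon_0)>t/4$, and releases $\perp$ otherwise.

**Privacy.** Replacing one record changes each score by at most one, and $\Gamma$ by at most two. If two neighboring inputs have the same top polynomial, their output laws are within a factor $e^{\varepsilon_0}$. Otherwise both have $\Gamma\le2$. For $t\ge16$, each then releases a polynomial with probability at most $e^{-\varepsilon_0t/16}\le\delta_0$. Thus $M$ is $(\varepsilon_0,\delta_0)$-DP.

**Accuracy.** By Chebyshev's inequality, a sample from $P_g^n$ has at least $3t/4$ graph records except with probability $16/t$. The expected number of equal pairs among them is at most $t^2/(2q)\le1$. By Markov's inequality, there are therefore at least $t/2$ distinct graph records except with total probability $20/t$.

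Every other polynomial has score below $r$, so on this event $\Gamma\ge3t/8$. The noisy test then fails with probability at most $e^{-\varepsilon_0t/16}$. For large enough $C$, the mechanism outputs $g$ with probability at least $0.95$. Any algorithm reproducing it outputs $g$ with probability at least $0.7$.

### C.2 Private sample size

Take $p=n^{-2/3}$. By Bertrand's postulate, choose a prime $q\in[\kappa/(4p),\kappa/(2p)]$. Since $\kappa\ge2$, we have $q\ge t^2/2$. Let $\mu$ put mass $1/2$ on $\perp$ and spread the rest uniformly over $\mathbb F_q^2$. It covers every $P_g$ with ratio $\kappa$, because $p/q\le\kappa/(2q^2)$.

With probability at least $0.9$, the dataset $D\sim P_g^N$ differs from $\perp^N$ in at most $10Np$ positions. Group privacy gives

$$\Pr[\mathcal A_W(\perp^N)=g]\ge0.6\,e^{-10\varepsilon Np}.$$

The law of $W$ does not depend on $g$. Summing over the $q^r$ polynomials yields $10\varepsilon Np\ge r\ln q-\ln(5/3)$. Since $r=\Theta(np)$ and $\ln q=\Theta(\ln(\kappa n))$, part 1 follows.

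For a prescribed domain with $|\mathcal Z|\ge n^2$, take $\kappa=2p\sqrt{|\mathcal Z|-1}$ and treat unused records as $\perp$. The same argument gives $N=\Omega(n\ln|\mathcal Z|/\varepsilon)$, matching Theorem 1. □

### C.3 Public sample size

Take $p=1$ and a prime $q\ge\max\{n^2,10e^{\varepsilon N}\}$. The distribution

$$\mu_g=\kappa^{-1}P_g+(1-\kappa^{-1})\mathbf 1_\perp$$

covers $P_g$ with ratio $\kappa$. Choose $g$ uniformly and suppose $m\le\kappa r/10$. By Markov's inequality, with probability at least $0.9$ the public list has fewer than $r$ graph records. Conditional on such a list, $g$ is uniform over at least $q$ polynomials.

For every $D$, privacy gives $\mathcal A_W(D)\le e^{\varepsilon N}\mathcal A_W(\perp^N)$. The probability of outputting $g$ is therefore at most $0.1+e^{\varepsilon N}/q\le0.2$. This contradicts the required success probability $0.7$ and proves part 2. □

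### C.4 Dependence on δ

Let $\mathcal Z$ be finite of even size, let $\mu$ be uniform on $\mathcal Z$, and let $P$ be uniform on a uniformly random half of $\mathcal Z$. Then $P\le2\mu$. With probability $n\delta$, let $M$ output a uniformly chosen input record. Otherwise let it output a uniform point of $\mathcal Z$. This mechanism is $(0,\delta)$-DP, and its output lies in the support of $P$ with probability $1/2+n\delta/2$.

Now consider an $\varepsilon$-DP algorithm. Averaged over the support, each private record is uniform on $\mathcal Z$ and independent of $W$. Comparison with one fixed dataset shows that the output belongs to $D$ with probability at most $e^{\varepsilon N}N/|\mathcal Z|$. Conditional on $D$ and $W$, any point outside $D$ belongs to the support with probability at most $1/2$.

Choose $|\mathcal Z|$ so large that $e^{\varepsilon N}N/|\mathcal Z|\le n\delta/4$. For some support, the two output laws then differ by at least $n\delta/4$, which proves part 3. □
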